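\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\allowdisplaybreaks

\begin{document}
\title{Real-Time Iterations Without Time-Scale Separation:
A Passivity Theorem for Distributed MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-Time Iteration (RTI) schemes are usually certified by showing that the optimizer is fast relative to the plant.
This article gives a stability proof for distributed Model Predictive Control (MPC) that uses no convergence rate.
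It combines the passivity of the Alternating Direction Method of Multipliers (ADMM) with Bellman's principle, and it applies to a warm-started scheme in which each iteration carries its own initial state from sample to sample.
For linear subsystems with convex constraints and convex costs that are strongly convex in the state, we prove global $\ell_2$ stability for every number of iterations per sample and every constant latency, provided that the physical coupling is absent or can be compensated by neighbor feedback.
The horizon must exceed a bound of order $\kappa\log\kappa$, where $\kappa$ is a cost controllability constant.
Neither this bound nor the stability constant depends on the iteration budget or on the latency.
Without hard state constraints, the same is true of the gain from disturbances.
For smooth nonlinear subsystems with positive definite cost Hessians and inactive constraints at the setpoint, the same conditions on the linearization yield local exponential stability of a decentralized sequential quadratic programming variant.
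\end{abstract}

\section{Introduction}

In cooperative Distributed MPC (DMPC), the subsystems of a network solve a joint Optimal Control Problem (OCP) by exchanging predictions with their neighbors.
Every optimizer iteration costs a round of communication, so only a few iterations fit into a sampling interval.
RTI schemes accept this, apply an unfinished iterate, and resume the optimization at the next sample~\cite{Diehl2005}.
Plant and optimizer then form a feedback loop, and the question is how slow the optimizer may be before this loop becomes unstable.

Most existing answers belong to one of two groups.
The first (i) keeps all iterates feasible and lets their cost decrease~\cite{Scokaert1999,Stewart2011}.
Any number of iterations is then admissible.
However, a feasible initialization is needed, and ADMM is excluded because its iterates agree across subsystems only in the limit.

The second group (ii) treats the optimization error as a perturbation of the exact MPC loop and closes a small-gain argument~\cite{Liao2020,Zanelli2021}.
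This requires many iterations or fast sampling.
Such guarantees exist for centralized ADMM~\cite{Srikanthan2024}, for distributed ADMM~\cite{Bestler2019}, for single iterations at short sampling intervals~\cite{Chen2025}, and for asynchronous iterations with bounded delays~\cite{Pierer2026}.
For centralized ADMM, a single iteration is also known to be locally stabilizing if the penalty parameter is small enough~\cite{Darup2021}.
Our starting point is the decentralized RTI scheme of Stomberg, Engelmann, Diehl, and Faulwasser~\cite{Stomberg2025}, which runs ADMM inside a decentralized Sequential Quadratic Programming (dSQP) method.
Its stability theorem needs an initialization near a regular global minimizer and an iteration count tied to the ADMM contraction factor.
For a chain of pendulums, the estimate in~\cite{Stomberg2025} is $24007$ iterations per sample, whereas six work in simulation.

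Hence, for ADMM-based DMPC, the known guarantees are lost once the optimizer or the communication is slow relative to the plant.
We show that, for a broad class of networks and after a small change to the scheme, no such restriction is needed.
The proof never compares an iterate with the solution of the OCP.
Instead, it compares each plan with the tail of the plan made one sample earlier.
If both start from the same state, Bellman's principle makes them two runs of the same ADMM recursion, up to a term at the end of the horizon.
Passivity bounds their accumulated difference, however slowly ADMM converges.
The plant therefore follows its old plans, and these decay along the horizon.

This article has three contributions, all for horizons above an explicit bound.
First, we bound the iterates uniformly in the iteration budget and the latencies (Theorem~\ref{thm:core}).
The bound covers convex problems and also nonlinear problems whose subproblems satisfy a quadratic growth condition.
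Second, for convex problems with compensable physical coupling, we obtain global stability for every budget, every constant latency, and every optimizer initialization (Theorem~\ref{thm:global}).
We need no constraint qualification, no differentiability, and no Lipschitz continuity of the OCP solution.
For arbitrary linear coupling without hard state constraints and with quadratically bounded costs, a budget proportional to the latency suffices (Proposition~\ref{prop:general}).
Third, we transfer these conditions to dSQP for nonlinear networks near a setpoint at which the constraints are inactive (Theorem~\ref{thm:dsqp}).

Section~\ref{sec:problem} states the OCP and Section~\ref{sec:scheme} the scheme.
Section~\ref{sec:passive} analyzes the iterations and Section~\ref{sec:loop} the closed loop.
Section~\ref{sec:example} gives an example.

\textit{Notation:}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and we identify a finite sequence with the vector of its stacked entries.
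For matrices, $\|\cdot\|$ is the spectral norm.
Samples are indexed by $t$, prediction stages by $\tau$ or $s$, and ADMM iterations by a superscript $k$ that is never reset.

\section{Problem Statement}\label{sec:problem}

Consider subsystems $i\in\{1,\dots,S\}$ with states $x_i$ and inputs $u_i$.
Let $x\in\R^{n_x}$ and $u$ be the stacked vectors, and let $\Pi x$ list, for every $i$, the states of the in-neighbors of $i$.
The network evolves as
\begin{equation}\label{eq:plant}
x(t+1)=f(x(t),u(t),\Pi x(t))+w(t),
\end{equation}
where $w$ is a disturbance.
As in~\cite{Stomberg2025}, each subsystem predicts with copies $v_i$ of the neighboring states.
We call $y=(x,u,v)$ the stage vector and
\[
\E\doteq\{y \mid v=\Pi x\}
\]
the consensus subspace.

The model $f=(f_1,\dots,f_S)$, the stage cost $\ell=\sum_i\ell_i$, and the constraint set $\Y=\prod_i\Y_i$ are separable in $y_i=(x_i,u_i,v_i)$.
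The terminal penalty is $\Vf(x)=\sum_iV_{\mathrm f,i}(x_i)$.
All functions are continuous and $\Y$ is closed.
The state constraint set $\X=\prod_i\X_i$ is built into $\Y$, i.e., $y\in\Y$ implies $x\in\X$ and $f(y)\in\X$.

For $n\ge0$, let $\T_n(\zeta)$ be the set of trajectories $y=(y(0),\dots,y(n-1))\in\Y^n$ with $x(0)=\zeta$ and $x(\tau+1)=f(y(\tau))$.
The last of these equations defines $x(n)$.
The cost of a trajectory is
\[
J(y)\doteq\sum_{\tau=0}^{n-1}\ell(y(\tau))+\Vf(x(n)).
\]
The OCP with horizon $N$ reads
\begin{equation}\label{eq:ocp}
\min_y\; J(y)\quad\text{subject to}\quad y\in\T_N(x(t))\cap\E^N .
\end{equation}
We fix an arbitrary ADMM penalty parameter $\rho>0$.

\begin{ass}[Cost controllability]\label{ass:cost}
The costs satisfy $\ell(y)\ge\|x\|^2$ and $\Vf(x)\ge\|x\|^2$.
There is a constant $\kappa\ge1$ such that, for all $\zeta\in\X$ and $n\ge0$, some $\hat y\in\T_n(\zeta)\cap\E^n$ satisfies
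\begin{equation}\label{eq:cost}
J(\hat y)+\tfrac\rho2\|\hat y\|^2\le\kappa\|\zeta\|^2 .
\end{equation}
\end{ass}

We fix one such $\hat y$ for each $\zeta$ and $n$ and call it the \emph{comparison trajectory}.
It appears only in the analysis and may be generated by a centralized controller.
For $n=0$, inequality~\eqref{eq:cost} says that $\Vf(\zeta)\le\kappa\|\zeta\|^2$.
The unit coefficient in the lower bounds is a normalization, since the costs and $\rho$ can be scaled by a common factor.
We define
\begin{equation}\label{eq:N0}
\theta\doteq1-1/\kappa,\qquad N_0\doteq\lceil4\kappa\ln(2\kappa)\rceil\ge 3 .
\end{equation}

\begin{ass}[Convex problem]\label{ass:convex}
The model is linear, $f(y)=A_xx+A_uu+A_vv$.
The set $\Y$ and the functions $\ell(y)-\|x\|^2$ and $\Vf(x)-\|x\|^2$ are convex.
\end{ass}

\begin{rem}[Scope of Assumption~\ref{ass:cost}]\label{rem:scope}
For $\rho=0$, this is a standard hypothesis for exact MPC without terminal constraints, where horizons of order $\kappa\log\kappa$ are known to suffice~\cite{Tuna2006,Grune2010}.
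It must hold on all of $\X$.
Unstable subsystems with bounded inputs thus need a suitable control invariant set $\X$.
Because $\X$ is a product, constraints that couple the states of different subsystems must be expressed as penalties in $\ell$.
Nonsmooth penalties are admissible.
\end{rem}

\section{Decentralized Real-Time Iterations}\label{sec:scheme}

\subsection{ADMM with Latency}

Let $P$ be the orthogonal projector onto $\E$, applied stage by stage.
Iteration $k$ takes an initial state $\xi^k$, a consensus iterate $z^k\in\E^N$, and a multiplier $\gamma^k\in(\E^\perp)^N$.
It computes the consensus ADMM step~\cite[Ch.~7]{Boyd2011}
\begin{subequations}\label{eq:admm}
\begin{align}
y^k&\in\operatorname*{argmin}_{y\in\T_N(\xi^k)}
J(y)+\ip{\gamma^k}{y}+\tfrac\rho2\|y-z^k\|^2,\label{eq:local}\\
z^k_+&=Py^k,\qquad \gamma^k_+=\gamma^k+\rho r^k,\label{eq:update}
\end{align}
where $r^k\doteq(I-P)y^k$.
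We call $y^k$ a \emph{plan} and denote its states by $x^k(0),\dots,x^k(N)$.
Problem~\eqref{eq:local} splits into one problem per subsystem.

The projector $P$ averages each $x_j$ with its copies.
It is block diagonal, with one block for each $x_j$ together with its copies and one block for each $u_j$.
Write $[\cdot]_b$ for the components in block $b$ at all stages.
The result for block $b$ becomes available after a constant latency of $D_b\ge1$ iterations,
\begin{equation}\label{eq:delay}
[z^{k+D_b}]_b=[z^k_+]_b,\qquad[\gamma^{k+D_b}]_b=[\gamma^k_+]_b .
\end{equation}
\end{subequations}
The values for $k<D_b$ form the optimizer initialization.
They are arbitrary within the respective subspaces, and~\eqref{eq:delay} preserves these subspaces.
Standard ADMM has $D_b=1$.
We set $D\doteq\max_bD_b$.

\subsection{Carried Initial States}

Let $L\ge1$ be the number of iterations per sample, and let $\K_t\doteq\{tL,\dots,tL+L-1\}$.
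We allow $D>L$, so messages may travel for many samples.
In Algorithm~\ref{alg:rti}, iteration $k+L$ starts from the state that iteration $k$ predicted.
A common offset makes the mean of the $L$ initial states equal to the measurement.

\begin{algorithm}[t]
\caption{RTI with carried initial states}\label{alg:rti}
\begin{algorithmic}[1]
\State Set $\xi^k=x(0)$ for all $k\in\K_0$
\For{$t=0,1,\dots$}
\State execute~\eqref{eq:admm} for all $k\in\K_t$
\State $(\bar x(t),\bar u(t),\bar v(t))=\frac1L\sum_{k\in\K_t}y^k(0)$
\State apply $u(t)=\bar u(t)$ and measure $x(t+1)$
\State $d(t)=x(t+1)-\frac1L\sum_{k\in\K_t}x^k(1)$
\State $\xi^{k+L}=x^k(1)+d(t)$ for all $k\in\K_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}[Relation to~\cite{Stomberg2025}]
As in~\cite{Stomberg2025}, the warm start is not shifted, each subsystem uses only its own model, and only the averaging in~\eqref{eq:update} needs communication.
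For a quadratic program with $L=D=1$, Algorithm~\ref{alg:rti} is the scheme of~\cite{Stomberg2025} with one inner and one outer iteration, except that the terminal state carries no penalty term.
For $L>1$, the carried states and the averaged input are the modifications.
They require no further messages.
\end{rem}

\section{Passivity of the Iterations}\label{sec:passive}

This section studies~\eqref{eq:admm} without reference to a plant.
The states $\xi^0,\dots,\xi^{L-1}\in\X$ are arbitrary and
\begin{equation}\label{eq:carry}
\xi^{k+L}=x^k(1)+d^k
\end{equation}
with perturbations $d^k$.
Assumption~\ref{ass:cost} holds throughout, and $N\ge2$.

\subsection{Dissipation and Growth}

The gradient of the ADMM terms in~\eqref{eq:local} at $y^k$ is
\[
\varphi^k\doteq\gamma^k+\rho(y^k-z^k)=\gamma_+^k+\rho(z_+^k-z^k).
\]
The storage of stage $\tau$ includes all values in transit,
\[
W^k(\tau)\doteq\sum_b\sum_{q=k}^{k+D_b-1}
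\Big(\tfrac\rho2\|[z^q(\tau)]_b\|^2+\tfrac1{2\rho}\|[\gamma^q(\tau)]_b\|^2\Big),
\]
and $W^k\doteq\sum_{\tau=0}^{N-1}W^k(\tau)$.
A zero initialization gives $W^0=0$.

\begin{lem}[Passivity]\label{lem:passive}
For every $k$, every stage $\tau$, and every stage vector $\hat y$,
\begin{multline}\label{eq:passive}
\ip{\varphi^k(\tau)}{\hat y-y^k(\tau)}\le W^k(\tau)-W^{k+1}(\tau)\\
-\tfrac\rho2\|r^k(\tau)\|^2+\tfrac\rho2\|\hat y\|^2+\ip{\gamma_+^k(\tau)}{\hat y}.
\end{multline}
The last term vanishes if $\hat y\in\E$.
The inequality also holds for the difference of two solutions of~\eqref{eq:update}--\eqref{eq:delay}, which may belong to different stages and may start at different iterations.
The storage of the difference is at most twice the sum of the two storages.
\end{lem}
\begin{proof}
We drop $k$ and $\tau$.
Since $\gamma_+,r\in\E^\perp$ and $z,z_+\in\E$,
\begin{align*}
\ip{\varphi}{y}&=\ip{\gamma_+}{r}+\rho\ip{z_+-z}{z_+}\\
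&=\tfrac1{2\rho}\big(\|\gamma_+\|^2-\|\gamma\|^2\big)
+\tfrac\rho2\big(\|z_+\|^2-\|z\|^2\big)\\
&\quad+\tfrac\rho2\|r\|^2+\tfrac\rho2\|z_+-z\|^2 .
\end{align*}
By~\eqref{eq:delay}, the first two terms add up to $W^{k+1}(\tau)-W^k(\tau)$.
Moreover,
\[
\ip{\varphi}{\hat y}\le\ip{\gamma_+}{\hat y}+\tfrac\rho2\|z_+-z\|^2+\tfrac\rho2\|\hat y\|^2 .
\]
Subtraction gives~\eqref{eq:passive}.
We have used only~\eqref{eq:update}--\eqref{eq:delay}.
These equations are linear and the same for all $k$ and $\tau$, so differences satisfy them as well.
The last claim holds because the storage is a squared norm.
\end{proof}

Let $J_\tau(y^k)$ be the cost of the tail of $y^k$ from stage $\tau$ onward.
For a trajectory $y'$ of length $N-\tau$, indexed by the stages $\tau,\dots,N-1$ and with any initial state, define
\begin{align*}
G^k_\tau(y')&\doteq J(y')-J_\tau(y^k)+\sum_{s=\tau}^{N-1}\ip{\varphi^k(s)}{y'(s)-y^k(s)},\\
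Q^k_\tau(y')&\doteq\sum_{s=\tau}^{N}\|x'(s)-x^k(s)\|^2 .
\end{align*}
Let $\Gamma^k_\tau(\zeta)$ be the value of $G^k_\tau$ at the comparison trajectory of length $N-\tau$ from $\zeta\in\X$.

\begin{defi}[Growth condition]\label{def:growth}
Iteration $k$ satisfies the growth condition if $Q^k_0\le G^k_0$ on $\T_N(\xi^k)$.
\end{defi}

Any trajectory from $x^k(\tau)$ can be appended to the first $\tau$ stages of $y^k$.
The growth condition thus passes to all tails,
\begin{equation}\label{eq:bellman}
Q^k_\tau(y')\le G^k_\tau(y')\qquad\forall y'\in\T_{N-\tau}(x^k(\tau)).
\end{equation}
This is the form in which we use Bellman's principle.

\begin{lem}[Growth for convex problems]\label{lem:growth}
Under Assumption~\ref{ass:convex}, every iteration satisfies the growth condition.
If also $\X=\R^{n_x}$, then, for all $d\in\R^{n_x}$, all $y'\in\T_{N-\tau}(x^k(\tau)+d)$, and all $\varepsilon>0$,
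\begin{equation}\label{eq:robust}
Q^k_\tau(y')\le G^k_\tau(y')+\varepsilon\,\Gamma^k_\tau\big(x^k(\tau)-d/\varepsilon\big).
\end{equation}
\end{lem}
\begin{proof}
The functions $G^k_\tau-Q^k_\tau$ are convex.
Up to a constant, $G^k_0-Q^k_0$ differs from the objective in~\eqref{eq:local} by a quadratic function whose gradient vanishes at $y^k$.
Its derivatives at $y^k$ in feasible directions are therefore nonnegative.
Hence $y^k$ minimizes $G^k_0-Q^k_0$ over $\T_N(\xi^k)$, and the minimum is zero.

Next, let $\hat y$ be the comparison trajectory from $x^k(\tau)-d/\varepsilon$.
Then $(y'+\varepsilon\hat y)/(1+\varepsilon)\in\T_{N-\tau}(x^k(\tau))$.
Inequality~\eqref{eq:bellman} and convexity give
\[
0\le(G^k_\tau-Q^k_\tau)(y')+\varepsilon(G^k_\tau-Q^k_\tau)(\hat y),
\]
and~\eqref{eq:robust} follows from $Q^k_\tau(\hat y)\ge0$.
\end{proof}

From here on, we fix $K\ge L$ and consider two settings.
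\begin{itemize}
\item[(N)] \emph{Nominal:} all $d^k$ vanish, and all iterations $k<K$ satisfy the growth condition. The problem may be nonlinear.
\item[(P)] \emph{Perturbed:} Assumption~\ref{ass:convex} holds, $\X=\R^{n_x}$, and the $d^k$ are arbitrary.
\end{itemize}
With all sums over $k$ starting at zero, define
\begin{align*}
e_\tau&\doteq\sum_{k<K}\|x^k(\tau)\|^2, & E_\tau&\doteq\sum_{s=\tau}^Ne_s,\\
\beta&\doteq W^0+\kappa\sum_{k<L}\|\xi^k\|^2, & \Delta&\doteq\sum_{k<K-L}\|d^k\|^2 .
\end{align*}
Our aim is to bound $e_0=\sum_{k<K}\|\xi^k\|^2$ in terms of $\beta$ and $\Delta$.

\subsection{Decay Along the Horizon}

A single plan need not decay along the horizon, because it is pulled toward outdated iterates.
The sum over all plans does decay, up to the initial storage.

\begin{lem}[Accumulated decay]\label{lem:decay}
For all $k_1\le k_2$, $\tau<N$, and $\zeta^k\in\X$,
\begin{equation}\label{eq:gamma}
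\sum_{k=k_1}^{k_2-1}\Gamma^k_\tau(\zeta^k)\le W^{k_1}+\kappa\sum_{k=k_1}^{k_2-1}\|\zeta^k\|^2 .
\end{equation}
Furthermore, in both settings and for all $\tau<N$,
\begin{align}
W^K+\sum_{k<K}\Big(J(y^k)+\tfrac\rho2\|r^k\|^2\Big)&\le W^0+\kappa e_0,\label{eq:energy}\\
E_\tau&\le W^0+\kappa\theta^\tau e_0 .\label{eq:decay}
\end{align}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:passive} at the stages $s\ge\tau$ with the comparison trajectory from $\zeta^k$.
Together with~\eqref{eq:cost}, this gives
\begin{multline}\label{eq:onestep}
\Gamma^k_\tau(\zeta^k)+J_\tau(y^k)+\tfrac\rho2\sum_{s\ge\tau}\|r^k(s)\|^2\\
\le\kappa\|\zeta^k\|^2+\sum_{s\ge\tau}\big(W^k(s)-W^{k+1}(s)\big).
\end{multline}
Summation over $k$ proves~\eqref{eq:gamma}.

Now choose $\zeta^k=x^k(\tau)$, so that $\Gamma^k_\tau(\zeta^k)\ge0$ by~\eqref{eq:bellman}.
For $\tau=0$, summing~\eqref{eq:onestep} proves~\eqref{eq:energy}.
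For general $\tau$, the lower bounds on $\ell$ and $\Vf$ yield $E_\tau-W^0\le\kappa e_\tau$.
Consequently,
\[
E_{\tau+1}-W^0=E_\tau-W^0-e_\tau\le\theta\,(E_\tau-W^0).
\]
Induction and $E_0-W^0\le\kappa e_0$ prove~\eqref{eq:decay}.
\end{proof}

\subsection{Consistency of Subsequent Plans}

For $\tau<N$, the revision of a plan within one sample is
\[
\chi^k(\tau)\doteq x^{k+L}(\tau)-x^k(\tau+1).
\]
Let $c_\tau\doteq\sum_{k<K-L}\|\chi^k(\tau)\|^2$ and $c\doteq\sum_{\tau<N}c_\tau$.

\begin{lem}[Accumulated revisions]\label{lem:revision}
In both settings,
\begin{equation}\label{eq:revision}
2c\le2W^L+2W^0+\kappa E_{N-1}+R .
\end{equation}
Here, $R=0$ in setting (N). In setting (P), for any $\varepsilon>0$,
\begin{equation}\label{eq:R}
R=\varepsilon\big(W^0+W^L+2\kappa(e_0+e_1)\big)+4\kappa\Delta/\varepsilon .
\end{equation}
\end{lem}
\begin{proof}
In step (a), we test two plans against each other.
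Step (b) sums the result by means of passivity, and step (c) adds the perturbations.

(a) Consider setting (N) and $k<K-L$.
Let $\hat y^k$ be the comparison trajectory of length one from $x^k(N)$, and set
\begin{align*}
y'&\doteq\big(y^{k+L}(0),\dots,y^{k+L}(N-2)\big)\in\T_{N-1}(\xi^{k+L}),\\
y''&\doteq\big(y^k(1),\dots,y^k(N-1),\hat y^k\big)\in\T_N(x^k(1)).
\end{align*}
Since $\xi^{k+L}=x^k(1)$, inequality~\eqref{eq:bellman} applies to $y'$ in iteration $k$ with $\tau=1$, and to $y''$ in iteration $k+L$ with $\tau=0$.
Thus,
\begin{equation}\label{eq:cross}
2\|\chi^k\|^2\le Q^k_1(y')+Q^{k+L}_0(y'')\le G^k_1(y')+G^{k+L}_0(y'').
\end{equation}
For $\tau\le N-2$, define
\begin{align*}
\tilde y^k(\tau)&\doteq y^{k+L}(\tau)-y^k(\tau+1),\\
\tilde\varphi^k(\tau)&\doteq\varphi^{k+L}(\tau)-\varphi^k(\tau+1).
\end{align*}
On the right of~\eqref{eq:cross}, the stage costs of these $N-1$ overlapping stages cancel.
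We drop the nonpositive terms $-\Vf(x^k(N))$ and $-J_{N-1}(y^{k+L})$ and obtain
\begin{align}
&G^k_1(y')+G^{k+L}_0(y'')\le-\sum_{\tau=0}^{N-2}\ip{\tilde\varphi^k(\tau)}{\tilde y^k(\tau)}\nonumber\\
&\qquad+\ip{\varphi^{k+L}(N-1)}{\hat y^k-y^{k+L}(N-1)}\nonumber\\
&\qquad+J(\hat y^k)+\Vf(x^{k+L}(N-1)).\label{eq:cancel}
\end{align}

(b) We sum~\eqref{eq:cancel} over $k<K-L$.
For each $\tau\le N-2$, Lemma~\ref{lem:passive} for differences with $\hat y=0$ gives
\[
-\sum_{k<K-L}\ip{\tilde\varphi^k(\tau)}{\tilde y^k(\tau)}\le2W^L(\tau)+2W^0(\tau+1).
\]
Since $\hat y^k\in\E$, the same lemma bounds the sum of the second line by $W^L(N-1)+\frac\rho2\sum_k\|\hat y^k\|^2$.
By~\eqref{eq:cost}, the terms $J(\hat y^k)+\frac\rho2\|\hat y^k\|^2$ sum to at most $\kappa e_N$.
Likewise, the terms $\Vf(x^{k+L}(N-1))$ sum to at most $\kappa e_{N-1}$.
This proves~\eqref{eq:revision} with $R=0$.

(c) In setting (P), $y'$ starts from $x^k(1)+d^k$ and $y''$ starts from $\xi^{k+L}-d^k$.
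We use~\eqref{eq:robust} in place of~\eqref{eq:bellman}, which adds
\[
\varepsilon\,\Gamma_1^k\big(x^k(1)-d^k/\varepsilon\big)
+\varepsilon\,\Gamma_0^{k+L}\big(\xi^{k+L}+d^k/\varepsilon\big)
\]
to the right of~\eqref{eq:cross}.
Inequality~\eqref{eq:cancel} and step (b) are unchanged.
By~\eqref{eq:gamma}, the additional terms sum to at most~\eqref{eq:R}.
\end{proof}

\subsection{A Bound Independent of Budget and Latency}

\begin{thm}[Passivity theorem for RTIs]\label{thm:core}
Let Assumption~\ref{ass:cost} hold and let $N>N_0$.
Consider~\eqref{eq:admm} and~\eqref{eq:carry} in setting (N) or (P), with any $L\ge1$, any latencies $D_b\ge1$, any initialization, and any $K\ge L$.
Then
\begin{equation}\label{eq:core}
\sum_{k<K}\|\xi^k\|^2\le C_1\beta+C_2\Delta,
\end{equation}
where $C_1\doteq24\kappa N_0$ and $C_2\doteq128\kappa^3N_0^2$.
\end{thm}
\begin{proof}
In step (a), we relate the initial states to predictions made $N_0$ samples earlier.
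Step (b) inserts Lemmas~\ref{lem:decay} and~\ref{lem:revision}.

(a) Let $a_\tau\doteq\sum_{k<L}\|x^k(\tau)\|^2$ and $a\doteq\sum_{\tau<N}a_\tau$.
Inequality~\eqref{eq:energy} with $L$ in place of $K$ gives
\begin{equation}\label{eq:first}
a+W^L\le\beta .
\end{equation}
For $\tau<N$, the sequence $(x^k(\tau))_{k<K}$ is the sum of
\begin{align*}
&\big(0,\dots,0,\;x^0(\tau+1),\dots,x^{K-L-1}(\tau+1)\big)\quad\text{and}\\
&\big(x^0(\tau),\dots,x^{L-1}(\tau),\;\chi^0(\tau),\dots,\chi^{K-L-1}(\tau)\big).
\end{align*}
Hence $\sqrt{e_\tau}\le\sqrt{e_{\tau+1}}+\sqrt{a_\tau+c_\tau}$.
We sum over $\tau<N_0$ and apply the Cauchy--Schwarz inequality to find
\[
e_0\le2e_{N_0}+2N_0(a+c).
\]

(b) We have $e_{N_0}\le E_{N_0}$ and $E_{N-1}\le E_{N_0}$.
Therefore,~\eqref{eq:revision} and~\eqref{eq:first} yield
\begin{equation}\label{eq:loop}
e_0\le(2+\kappa N_0)E_{N_0}+4N_0\beta+N_0R .
\end{equation}
By~\eqref{eq:N0}, $\theta^{N_0}\le(2\kappa)^{-4}$.
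Since $\ln(2\kappa)\le\kappa$, we also have $N_0\le4\kappa^2+1$ and $(2+\kappa N_0)\kappa\le7\kappa^4$.
Thus~\eqref{eq:decay} implies
\[
(2+\kappa N_0)E_{N_0}\le(2+\kappa N_0)\beta+e_0/2 .
\]
In setting (P), choose $\varepsilon=1/(8\kappa^2N_0)$.
With $W^0,W^L\le\beta$ and $e_0+e_1\le E_0\le\beta+\kappa e_0$, we obtain from~\eqref{eq:R} that
\[
N_0R\le\beta/2+e_0/4+32\kappa^3N_0^2\Delta .
\]
In setting (N), this holds because $R=0$.
Substitution into~\eqref{eq:loop} gives
\[
e_0/4\le(5/2+\kappa N_0+4N_0)\beta+32\kappa^3N_0^2\Delta .
\]
The bracket is at most $6\kappa N_0$, which proves~\eqref{eq:core}.
\end{proof}

\begin{rem}[Origin of the ingredients]
Lemma~\ref{lem:passive} adapts the usual energy estimate for ADMM~\cite[App.~A]{Boyd2011}.
Counting messages in transit as stored energy is known from teleoperation~\cite{Anderson1989} and from static distributed optimization~\cite{Hatanaka2018}.
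The recursion behind~\eqref{eq:decay} is the one used for exact MPC without terminal constraints~\cite{Tuna2006,Grune2010}, applied here to sums over inexact plans.
Successive iterates on shrinking horizons are compared in the local contraction analysis of Newton-type RTIs~\cite{Diehl2005}.
Dissipativity of an optimizer is used for MPC in~\cite{Yoshida2019}, where it is matched with a dissipativity property of the plant.
Here the plant need not have such a property, because Lemma~\ref{lem:revision} applies passivity across neighboring prediction stages.
\end{rem}

\section{Closed-Loop Stability}\label{sec:loop}

\subsection{Convex Problems}

If the subsystems are physically coupled, i.e., $A_v\ne0$, then a plan predicts the next state with a copy $v$ that differs from $\Pi x$.
We remove this error with a nominal state and an ancillary feedback, as in tube-based MPC~\cite{Mayne2005}.

\begin{ass}[Compensable coupling]\label{ass:comp}
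There are block diagonal gains $K_x$ and $K_v$ such that $A_v+A_uK_v=0$ or such that
\[
A_K\doteq A_x+A_uK_x+(A_v+A_uK_v)\Pi
\]
is Schur stable.
\end{ass}

The \emph{compensated scheme} runs Algorithm~\ref{alg:rti} with $x-\eta$ in place of the measurement $x$.
It uses $\eta(0)=0$ and
\begin{subequations}\label{eq:comp}
\begin{align}
u&=\bar u+K_x\eta+K_v(\Pi x-\bar v),\\
\eta^+&=(A_x+A_uK_x)\eta+(A_v+A_uK_v)(\Pi x-\bar v),
\end{align}
\end{subequations}
where $\eta^+$ is the value at the next sample.
Each subsystem must measure the neighboring states in~\eqref{eq:comp} without latency.
If $A_v+A_uK_v=0$, then $\eta\equiv0$ and we omit $\eta$.
If $A_v=0$, we take $K_v=0$.
The compensated scheme is then Algorithm~\ref{alg:rti} itself, and no neighboring state is measured.

\begin{thm}[Stability for every budget and latency]\label{thm:global}
Let Assumptions~\ref{ass:cost}--\ref{ass:comp} hold and let $N>N_0$.
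Suppose that $w\equiv0$ or that $\X=\R^{n_x}$.
Then, for all $L\ge1$, all $D_b\ge1$, all $x(0)\in\X$, and every optimizer initialization, the subproblems of the compensated scheme are feasible and
\begin{multline}\label{eq:stable}
\sum_{t=0}^\infty\Big(\|x(t)\|^2+\|\Pi x(t)-\bar v(t)\|^2\Big)\\
\le C\Big(\|x(0)\|^2+\frac{W^0}{L}+\sum_{t=0}^\infty\|w(t)\|^2\Big).
\end{multline}
The constant $C$ depends only on $\kappa$, $\rho$, $\|\Pi\|$, and the $\ell_2$ gain of system~\eqref{eq:eta} below.
If $A_v=0$, then also $(x(t),u(t),\bar v(t))\in\Y$ for all $t$.
\end{thm}
\begin{proof}
By construction, $\bar x=x-\eta$.
Subtracting the update of $\eta$ in~\eqref{eq:comp} from~\eqref{eq:plant} gives
\[
\bar x(t+1)=f(\bar x(t),\bar u(t),\bar v(t))+w(t).
\]
Since $f$ is linear, the first term on the right is the mean of the $x^k(1)$ over $k\in\K_t$.
Hence $d^k=d(t)=w(t)$ for all $k\in\K_t$.

If $w\equiv0$, then $\xi^{k+L}=x^k(1)\in\X$.
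The subproblems are thus feasible by Assumption~\ref{ass:cost}, and Lemma~\ref{lem:growth} places us in setting (N).
If $\X=\R^{n_x}$, they are feasible as well and we are in setting (P).
In both cases, Theorem~\ref{thm:core} with $K=TL$ yields
\begin{equation}\label{eq:mean}
\frac{e_0}{L}\le C_1\Big(\frac{W^0}{L}+\kappa\|x(0)\|^2\Big)+C_2\sum_{t<T}\|w(t)\|^2
\end{equation}
for all $T\ge1$.
Let $\bar r(t)$ be the mean of $r^k(0)$ over $k\in\K_t$.
Jensen's inequality and~\eqref{eq:energy} give
\[
\sum_{t<T}\|\bar x(t)\|^2\le\frac{e_0}{L},\qquad
\sum_{t<T}\|\bar r(t)\|^2\le\frac{2(W^0+\kappa e_0)}{\rho L}.
\]
The linear map $y\mapsto\Pi x-v$ vanishes on $\E$, and so
\begin{equation}\label{eq:mismatch}
\|\Pi\bar x(t)-\bar v(t)\|\le(1+\|\Pi\|)\|\bar r(t)\| .
\end{equation}
Finally, inserting $x=\bar x+\eta$ into~\eqref{eq:comp} gives
\begin{equation}\label{eq:eta}
\eta^+=A_K\eta+(A_v+A_uK_v)(\Pi\bar x-\bar v).
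\end{equation}
By Assumption~\ref{ass:comp}, this system has a finite $\ell_2$ gain from $\Pi\bar x-\bar v$ to $\eta$.
We combine these bounds and let $T\to\infty$ to obtain~\eqref{eq:stable}.
The last claim follows from the convexity of $\Y$.
\end{proof}

For $w\equiv0$, inequality~\eqref{eq:stable} shows that the state converges to zero and stays small if $x(0)$ and $W^0$ are small.
The optimizer variables remain bounded by~\eqref{eq:energy}.
The number of subsystems enters only through the constants named in the theorem.

\begin{rem}[Constraint satisfaction]
For $A_v=0$, each subsystem satisfies the constraints on its own state and input at all times.
For $A_v\ne0$, only the nominal triple $(\bar x,\bar u,\bar v)$ is guaranteed to lie in $\Y$.
If the network is open-loop stable, then zero gains are admissible and $u=\bar u$, so pure input constraints still hold.
\end{rem}

Without Assumption~\ref{ass:comp}, we need a lower bound on $L$.
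It still involves no convergence rate.

\begin{prop}[Uncompensated coupling]\label{prop:general}
Let Assumptions~\ref{ass:cost} and~\ref{ass:convex} hold with $\X=\R^{n_x}$ and let $N>N_0$.
Suppose that $(x,0,v)\in\Y$ for all $x$ and $v$, and that $\ell(y)\le\bar\ell\|y\|^2$.
There are constants $C_0$ and $C$, depending only on $\kappa$, $\rho$, $\bar\ell$, $\|\Pi\|$, and $\|[A_x\;A_u\;A_v]\|$, such that Algorithm~\ref{alg:rti} satisfies~\eqref{eq:stable} whenever
\begin{equation}\label{eq:budget}
L\ge C_0\|A_v\|^2D .
\end{equation}
\end{prop}
\begin{proof}
Let $K=TL$.
In step (a), we bound the multipliers.
Step (b) shows that the mean residual is small, and step (c) closes the loop.

(a) Given $h=(h_x,h_u,h_v)\in\E^\perp$, set
\[
\hat y(0)\doteq(\xi^k,\,0,\,\Pi\xi^k+h_v-\Pi h_x)\in\Y,
\]
so that $\hat y(0)-h\in\E$.
Continue with the comparison trajectory from $f(\hat y(0))$.
This gives $\hat y\in\T_N(\xi^k)$ with
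\[
J(\hat y)+\tfrac\rho2\|\hat y\|^2\le\kappa'\big(\|\xi^k\|^2+\|h\|^2\big),
\]
where $\kappa'$ depends only on the listed data.
Lemmas~\ref{lem:passive} and~\ref{lem:growth} imply
\begin{multline*}
0\le G_0^k(\hat y)\le W^k-W^{k+1}\\
+\kappa'\big(\|\xi^k\|^2+\|h\|^2\big)+\ip{\gamma_+^k(0)}{h}.
\end{multline*}
We choose $h=-\gamma_+^k(0)/(2\kappa')$ and sum over $k$ to find
\[
\sum_{k<K}\|\gamma_+^k(0)\|^2\le4\kappa'(W^0+\kappa'e_0).
\]
By~\eqref{eq:delay}, $\sum_{k<K}\|\gamma^k(0)\|^2$ exceeds the left side by at most $2\rho W^0$.

(b) For each block $b$,
\[
\rho L[\bar r(t)]_b=\sum_{k\in\K_t}\big([\gamma^{k+D_b}(0)]_b-[\gamma^k(0)]_b\big).
\]
At most $2D$ terms remain after cancellation.
Hence
\[
\rho^2L^2\|\bar r(t)\|^2\le2D\sum_{k\in\K_t}\big(\|\gamma_+^k(0)\|^2+\|\gamma^k(0)\|^2\big).
\]

(c) Here $\bar x=x$ and $d(t)=w(t)+A_v(\Pi x(t)-\bar v(t))$.
Steps (a) and (b) and inequality~\eqref{eq:mismatch} give
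\[
\Delta\le2L\sum_{t<T}\|w(t)\|^2+C'\|A_v\|^2\frac DL\,(W^0+e_0),
\]
where $C'$ depends only on the listed data.
Set $C_0\doteq2C_2C'$.
Then~\eqref{eq:core} and~\eqref{eq:budget} yield
\[
e_0\le2C_1\beta+W^0+4C_2L\sum_{t<T}\|w(t)\|^2 .
\]
This replaces~\eqref{eq:mean}, and we conclude as in the proof of Theorem~\ref{thm:global} with $\eta\equiv0$.
\end{proof}

\subsection{Distance to the Optimal Trajectory}

Budget and latency do affect how well the subsystems cooperate.
Call $(y^\star,\gamma^\star)\in\E^N\times(\E^\perp)^N$ a saddle point at $x(0)$ if $y^\star$ minimizes $J(y)+\ip{\gamma^\star}{y}$ over $\T_N(x(0))$.
Then $y^\star$ solves~\eqref{eq:ocp} at $t=0$.
Moreover, the constant sequences $y^k=z^k=y^\star$ and $\gamma^k=\gamma^\star$ satisfy~\eqref{eq:admm} for $\xi^k=x(0)$.
Their storage $W^\star$ is at most $D(\frac\rho2\|y^\star\|^2+\frac1{2\rho}\|\gamma^\star\|^2)$.

\begin{prop}[Accuracy]\label{prop:accuracy}
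Let Assumptions~\ref{ass:cost} and~\ref{ass:convex} hold with $A_v=0$, $w\equiv0$, and $N>N_0$.
If a saddle point at $x(0)\in\X$ exists, then Algorithm~\ref{alg:rti} satisfies
\[
\sum_{t=0}^{N}\frac{\|x(t)-x^\star(t)\|^2}{t+1}
\le C\Big(\frac{W^0+W^\star}{L}+\theta^{N-1}\|x(0)\|^2\Big),
\]
where $C$ depends only on $\kappa$.
\end{prop}
\begin{proof}
Let $K=(N+1)L$, $\Omega\doteq W^0+W^\star$, and
\[
a^\star\doteq\sum_{k<L}\sum_{\tau=0}^N\|x^k(\tau)-x^\star(\tau)\|^2 .
\]
For $k<L$, both $y^k$ and $y^\star$ start from $x(0)$.
Adding their growth conditions gives
\[
2a^\star\le-\sum_{k<L}\ip{\varphi^k-\gamma^\star}{y^k-y^\star}.
\]
Let $\tilde W^k$ be the storage of the difference of the two runs.
Lemma~\ref{lem:passive} shows that $2a^\star+\tilde W^L\le\tilde W^0\le2\Omega$.
Thus $a^\star\le\Omega$ and $W^L\le2\tilde W^L+2W^\star\le6\Omega$.
Inequalities~\eqref{eq:revision},~\eqref{eq:decay}, and~\eqref{eq:core} now yield
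\begin{equation}\label{eq:ac}
a^\star+c\le C\big(\Omega+L\theta^{N-1}\|x(0)\|^2\big).
\end{equation}
For $t\le N$ and $j<L$, telescoping gives
\[
\xi^{tL+j}-x^\star(t)=x^j(t)-x^\star(t)+\sum_{s=0}^{t-1}\chi^{sL+j}(t-1-s).
\]
Apply the Cauchy--Schwarz inequality to these $t+1$ terms, average over $j$, and use that $x(t)$ is the mean of the $\xi^{tL+j}$.
Each $\chi^k(\tau)$ occurs for at most one pair $(t,j)$.
The sum in the claim is therefore at most $(a^\star+c)/L$, and~\eqref{eq:ac} completes the proof.
\end{proof}

For a zero initialization, the squared deviation is thus of order $D/L$, apart from a term that decays exponentially in $N$.

\subsection{Nonlinear Problems}

We now let $w\equiv0$ and drop Assumption~\ref{ass:convex}.

\begin{ass}[Regular setpoint]\label{ass:smooth}
The functions $f$, $\ell$, and $\Vf$ are twice continuously differentiable and vanish at the origin.
There, $\ell$ and $\Vf$ have zero gradients and positive definite Hessians.
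The set $\Y$ is described by finitely many continuously differentiable inequalities, all of which are strict at the origin.
\end{ass}

The \emph{linear-quadratic model} replaces $f$ by its linearization $A_xx+A_uu+A_vv$, replaces the costs by their second-order expansions, and omits the constraints.
After scaling, it satisfies Assumption~\ref{ass:convex}.
It satisfies Assumption~\ref{ass:cost} if $(A_x+A_v\Pi,A_u)$ is stabilizable.

Following~\cite{Stomberg2025}, the \emph{dSQP variant} replaces~\eqref{eq:local} by a quadratic program.
The dynamics and inequalities are linearized, and the costs are replaced by quadratic models with exact gradients.
A fixed rule selects the linearization data among the primal and dual iterates of the current and the previous sample.
We only require that the Hessian approximations tend to $\nabla^2\ell(0)$ and $\nabla^2\Vf(0)$ as these data tend to zero.
This covers the exact Hessian of the Lagrangian and, for quadratic costs, the Gauss--Newton Hessian.
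It also covers any split of the $L$ iterations into inner and outer iterations.

\begin{thm}[Local stability of dSQP]\label{thm:dsqp}
Let Assumption~\ref{ass:smooth} hold.
Suppose that the linear-quadratic model satisfies Assumptions~\ref{ass:cost} and~\ref{ass:convex}, and let $N>N_0$ for its constant $\kappa$.
The origin is a locally exponentially stable equilibrium of the system-optimizer dynamics of the dSQP variant in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:comp} holds, the compensator~\eqref{eq:comp} is used, and $L\ge1$ and $D_b\ge1$ are arbitrary.
\item[(ii)] No compensator is used and~\eqref{eq:budget} holds.
\end{enumerate}
\end{thm}
\begin{proof}
Step (a) treats the linear-quadratic model, and step (b) identifies it with the linearization of the closed loop.

(a) For the linear-quadratic model, the closed loop is a linear time-invariant system.
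Its state consists of $(\xi^k)_{k\in\K_t}$, the values that enter $W^{tL}$, and $\eta$ if present.
The plant state is $\eta$ plus the mean of the $\xi^k$.
Theorem~\ref{thm:core} admits arbitrary $\xi^0,\dots,\xi^{L-1}$.
Hence the proofs of Theorem~\ref{thm:global} and Proposition~\ref{prop:general} show that $\sum_k\|\xi^k\|^2<\infty$ from every initial state of this system.
By~\eqref{eq:energy}, $J(y^k)\to0$.
Since the stage cost is positive definite, $y^k\to0$, and thus $z^k\to0$.
By~\eqref{eq:eta}, $\eta(t)\to0$.

Optimality in~\eqref{eq:local} means that
\[
\nabla J(y^k)+\gamma^k+\rho(y^k-z^k)\perp\T_N(0).
\]
The orthogonal projection of $\gamma^k$ onto the subspace $\T_N(0)$ therefore tends to zero.
Any sequence of mismatches $v(\tau)-\Pi x(\tau)$ is attained in $\T_N(0)$ by choosing the copies stage by stage.
Hence $\T_N(0)+\E^N$ is the whole space, and the projection is injective on $(\E^\perp)^N$.
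It follows that $\gamma^k\to0$.
All trajectories of the linear system converge to zero, so its matrix is Schur stable.

(b) Let $p$ denote the linearization data of a subproblem.
At $p=0$, the Karush--Kuhn--Tucker matrix of the subproblem without inequalities is invertible, because the objective is strictly convex and the dynamics constraints have full row rank.
As $p\to0$, the matrix converges to this one.
The offsets in the linearized dynamics and in the gradients of the cost models are $o(\|p\|)$.
Thus the primal-dual solution equals that of the linear-quadratic model up to a term $o(\|(\xi^k,z^k,\gamma^k,p)\|)$.
Near the origin, this solution satisfies the linearized inequalities strictly, so it solves the full subproblem.

The closed-loop map over one sample is therefore differentiable at the origin.
The stored linearization data have no first-order effect.
The Jacobian is block triangular, with the matrix from (a) and a zero block on its diagonal.
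Lyapunov's indirect method gives the claim.
\end{proof}

The region of attraction in Theorem~\ref{thm:dsqp} may depend on $L$ and $D$.
If the nonlinear subproblems are solved exactly, as in~\cite{Bestler2019}, Theorem~\ref{thm:core} can be applied directly and gives a region that is uniform in the latency.

\begin{prop}[Latency-independent region]\label{prop:region}
Let Assumptions~\ref{ass:cost} and~\ref{ass:smooth} hold for the nonlinear problem, with $N>N_0$ and $L=1$.
Suppose that $\Y$ is convex, that $f$ does not depend on $v$ and has bounded second derivatives on $\Y$, and that $(A_x,A_u)$ is stabilizable.
Let $\ell(y)-2\|y\|^2$ and $\Vf(x)-\|x\|^2$ be convex.
There is a constant $\bar\beta>0$, independent of $N$ and of the $D_b$, such that Algorithm~\ref{alg:rti} satisfies $\sum_t\|x(t)\|^2\le C_1\beta$ whenever $\beta=W^0+\kappa\|x(0)\|^2\le\bar\beta$.
\end{prop}
\begin{proof}
Here $\xi^t=x(t)$ and $d(t)=0$.
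By Theorem~\ref{thm:core}, it suffices to verify the growth condition, which we do by induction.
Below, $C$ denotes constants independent of $K$, $N$, and the $D_b$.

Suppose that the condition holds for all $k<K$.
Then $W^K+\|\xi^K\|^2\le C\beta$.
This is clear for $K=0$.
For $K\ge1$, it follows from~\eqref{eq:energy},~\eqref{eq:core}, and $\|\xi^K\|^2\le J(y^{K-1})$.
Let $q\doteq z^K-\gamma^K/\rho$, so that $\frac\rho2\|q\|^2\le W^K$.
Up to a constant, the objective in~\eqref{eq:local} is $J(y)+\frac\rho2\|y-q\|^2$.
Evaluating it at the comparison trajectory gives
\[
\tfrac\rho2\|y^K-q\|^2\le2\kappa\|\xi^K\|^2+2W^K .
\]
Hence $\|y^K\|+\|\varphi^K\|\le C\sqrt\beta$.

We drop the superscript $K$.
For small $\bar\beta$, no inequality is active.
There are thus costates with $\lambda(N)=\nabla\Vf(x(N))$ and
\[
\nabla\ell(y(\tau))+\varphi(\tau)+F_\tau^\top\lambda(\tau+1)=(\lambda(\tau),0,0),
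\]
where $F_\tau$ is the Jacobian of $f$ at $y(\tau)$.
Choose $M$ such that $A_x+A_uM$ is Schur stable, and multiply from the left by $[I\;M^\top\,0]$.
This gives a backward recursion for $\lambda$ whose matrices lie within $C\sqrt\beta$ of $(A_x+A_uM)^\top$.
Its inputs and its terminal value are at most $C\sqrt\beta$ in norm.
For small $\bar\beta$, we obtain $\|\lambda(\tau)\|\le C\sqrt\beta$ for all $\tau$.

Let $y'\in\T_N(\xi^K)$ and $\tilde y\doteq y'-y$.
The convexity assumptions, the costate equations, and $x'(0)=x(0)$ imply
\begin{multline*}
G_0^K(y')\ge2\|\tilde y\|^2+\|x'(N)-x(N)\|^2\\
+\sum_{\tau<N}\ip{\lambda(\tau+1)}{f(y'(\tau))-f(y(\tau))-F_\tau\tilde y(\tau)}.
\end{multline*}
By Taylor's theorem on $\Y$, the last sum is at least $-C\sqrt\beta\,\|\tilde y\|^2$.
If $C\bar\beta^{1/2}\le1$, then $G_0^K(y')\ge Q_0^K(y')$, which completes the induction.
\end{proof}

\section{Example}\label{sec:example}

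Consider a chain of $S$ unstable scalar subsystems $x_i^+=\frac54x_i+u_i$ with the hard constraints $|x_i|\le1$, $|x_i^+|\le1$, and $|u_i|\le\frac34$.
For $i\ge2$, let $v_i$ be a copy of $x_{i-1}$ and let
\[
\ell_i=x_i^2+u_i^2+3\max\{0,|x_i-v_i|-1\}.
\]
The last term softens a spacing constraint and is absent for $i=1$.
We choose $\Vf(x)=\|x\|^2$ and $\rho=1$.
Assumptions~\ref{ass:convex} and~\ref{ass:comp} hold with $A_v=0$.

The feedback $u=-\frac34x$ is admissible and halves the state in every step.
On $\E$, the penalties sum to at most $3\|x\|^2$, because $\max\{0,s-1\}\le s^2/4$ and $\sum_i|x_i-x_{i-1}|^2\le4\|x\|^2$.
Under this feedback,
\[
\ell(y)+\tfrac12\|y\|^2\le\big(1+\tfrac9{16}+3+\tfrac{41}{32}\big)\|x\|^2\le6\|x\|^2 .
\]
Assumption~\ref{ass:cost} therefore holds with $\kappa=8$, which gives $N_0=89$.
By Theorem~\ref{thm:global}, the horizon $N=90$ stabilizes the undisturbed chain from all of $[-1,1]^S$ and respects the hard constraints.
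This is true for every chain length, every iteration budget, and every constant latency.

\begin{rem}[The pendulum chain of~\cite{Stomberg2025}]
In the prediction model of~\cite[Sec.~VI]{Stomberg2025}, the neighboring positions act through the force input.
Hence $A_v+A_uK_v=0$ for a suitable $K_v$, and the compensator merely corrects the input by the error in the predicted spring force.
The coupling thus satisfies Assumption~\ref{ass:comp}.
However, $N_0$ is a conservative bound, and our results do not certify the short horizons simulated there.
\end{rem}

\section{Conclusion}

We have replaced the small-gain analysis of decentralized RTIs by a passivity argument.
For convex, cost controllable problems with compensable coupling, one horizon yields global stability for all iteration budgets and all constant latencies.
For nonlinear problems, the guarantees are local or conditional on the growth condition.
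Hard constraints that couple the states of different subsystems, packet loss, and global guarantees for nonconvex problems are not covered.

\end{document}
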